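\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}

\title{The Usual Stochastic Order for Generalized Location-Scale Mixtures of Elliptical Distributions: Scale Rigidity and Comparisons up to Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pu, Zhang and Yin stated that, under a tail assumption on the density generator, two stochastically ordered generalized location-scale mixtures of elliptical distributions have the same scale matrix. This paper shows that the statement can fail even for the normal generator, and determines when it holds. For the positive linear usual stochastic order we give a necessary and sufficient criterion, which in dimension at least two needs no assumption on the generator or the mixing law. For the usual stochastic order we give such a criterion, for every generator, when the skewing variable or the elliptical part has a positively decreasing tail. For the generalized hyperbolic, generalized hyperbolic skew-slash and skew-normal families, with a common mixing law and in every dimension, we then find necessary and sufficient conditions on the scale matrices and skewness vectors for the usual stochastic order to hold after some translation. All boundary cases are included. An application to Value-at-Risk is given.
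\end{abstract}

\noindent\textbf{Keywords:} elliptical distribution; generalized hyperbolic distribution; location-scale mixture; skew-normal distribution; usual stochastic order.

\section{Introduction and Motivation}

The usual stochastic order says that one random vector is smaller than another under every increasing criterion. It is a basic tool in risk theory and statistics; see M\"uller and Stoyan (2002) and Shaked and Shanthikumar (2007). It is hard to check from the definition, so one looks for conditions on the parameters of a model.

For symmetric models the answer is known. M\"uller (2001) showed that two normal vectors are ordered exactly when their means are ordered and their covariance matrices coincide. Davidov and Peddada (2013) extended this to elliptical distributions with a common generator and full support, and proved that it is enough there to compare nonnegative linear combinations. See also Pan, Qiu and Hu (2016) and Yin (2021).

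For skewed models, Azzalini and Regoli (2012) ordered univariate skew-symmetric laws with a common base density. Jamali, Amiri and Jamalizadeh (2021) and Pu, Balakrishnan and Yin (2022) studied skew-normal laws, Jamali et al.\ (2020) studied normal mean-variance mixtures, and Yin (2023) studied skew-elliptical laws. The closest work is that of Pu, Zhang and Yin (2023), who introduced the generalized location-scale mixtures of elliptical (GLSE) distributions
\begin{equation}\label{model}
Y_i\overset d=\mu_i+\alpha(Z)\Sigma_i^{1/2}X+\beta(Z)\delta_i,\qquad i=1,2 .
\end{equation}
The first part of their Theorem 4.5 says that $Y_1\le_{st}Y_2$ if
\begin{equation}\label{old}
\Sigma_1=\Sigma_2\quad\text{and}\quad \mu_1+\beta(Z)\delta_1\le\mu_2+\beta(Z)\delta_2\ \text{ almost surely}.
\end{equation}
The second part states that, under a tail assumption on the density generator, $Y_1\le_{st}Y_2$ implies ordered means and $\Sigma_1=\Sigma_2$. They ask which assumptions on the generator are really needed.

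The answer cannot involve the generator alone. Let $n=1$, $\mu=0$, let $X$ be standard normal, and let $\alpha^2(Z)=\beta(Z)$ be standard exponential. Then (\ref{model}) has characteristic function $(1-\mathrm i\delta t+\sigma^2t^2/2)^{-1}$. If $\xi,\xi'$ are independent standard exponential variables, the two sides of
\[
\xi-\xi'\le 2\xi-\xi'
\]
therefore have parameters $(\sigma^2,\delta)=(2,0)$ and $(4,1)$. The normal generator satisfies the tail assumption, so the second part of that theorem is false as stated. Its proof compares conditional densities beyond a threshold, but the threshold depends on the value of $Z$.

This raises two questions. For which GLSE classes does the order force $\Sigma_1=\Sigma_2$? When it does not, which condition takes the place of this equality? Our answers are as follows.
\begin{enumerate}
\item Theorem \ref{plst} answers the first question for the positive linear order. It has no hypotheses when $n\ge2$, and needs a nonincreasing density generator when $n=1$. Theorem \ref{dich} answers it for $\le_{st}$ when $\beta(Z)$ or $\alpha(Z)|X_1|$ has a positively decreasing tail. Unequal scale matrices then occur if and only if $\alpha(Z)|X_1|\le_{st}C(1+\beta(Z))$ for some $C$, and in that case every pair of scale matrices occurs.
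\item Theorems \ref{gh} and \ref{sn} answer the second question for the three parametric families listed by Pu, Zhang and Yin: the generalized hyperbolic (GH), generalized hyperbolic skew-slash (GHSS) and skew-normal distributions. They describe exactly the $(\Sigma_1,\delta_1,\Sigma_2,\delta_2)$ for which $Y_1\le_{st}Y_2$ holds for some locations. We do not determine the least admissible difference of locations. Theorem \ref{flow} gives an explicit admissible difference for a family of GH and GHSS pairs with unequal scale matrices.
\end{enumerate}
The main difficulty is to control all upper sets at once when the two laws have the same rate of tail decay in some directions. We use exponential tilting at a dominating point, an idea from large deviations (Ney, 1983). We group points by the active constraints of a convex program, as is done for Gaussian orthant tails (Hashorva and H\"usler, 2003). Theorem \ref{flow} starts from the Gaussian interpolation identity used by M\"uller (2001).

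Section 2 fixes notation and reduces comparisons up to translation to remote upper sets. Section 3 collects properties of normal mean-variance mixtures. The ordering results are proved in Section 4 and applied in Section 5. Section 6 lists what remains open, and two routine estimates are proved in the Appendix.

\section{Preliminaries}

Inequalities between vectors, and the positive and negative parts $y^+,y^-\ge0$, are componentwise. We write $\one=(1,\dots,1)^T$, $\mathbf e_j$ for the basis vectors, $|y|$ for the Euclidean norm and $\phi_k(\cdot\,;\mu,\Sigma)$ for the $k$-variate normal density. For an index set $J$, $y_J$ and $\Sigma_J$ are the corresponding subvector and principal submatrix. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the point or the upper set under consideration.

\subsection{Elliptical distributions and their mixtures}

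In (\ref{model}), $X=(X_1,\dots,X_n)^T$ is spherical with characteristic generator $\psi$. Thus $X\overset d=R\Theta$, with $\Theta$ uniform on the unit sphere and independent of $R\ge0$ (Fang, Kotz and Ng, 1990). The vector $Z$ has distribution $H$ and is independent of $X$, the functions $\alpha,\beta$ are nonnegative, and $\Sigma_1,\Sigma_2$ are positive definite. A \emph{GLSE class} is obtained by fixing $(n,\psi,\alpha,\beta,H)$, and $Y_1,Y_2$ always belong to the same class. No densities or moments are assumed unless stated. Put
\[
A=\alpha(Z),\quad B=\beta(Z),\quad U=AX_1,\quad S=|U|,\quad V=1+B .
\]
Note that $(U,B)\overset d=(-U,B)$. For $a\in\R^n$ let $d_i(a)=a^T\delta_i$ and $\sigma_i(a)=(a^T\Sigma_ia)^{1/2}$. Then
\begin{equation}\label{proj}
a^TY_i\overset d=a^T\mu_i+\sigma_i(a)U+d_i(a)B .
\end{equation}
The vector $-Y_i$ belongs to the same class, with parameters $(-\mu_i,\Sigma_i,-\delta_i)$. We call $(-Y_2,-Y_1)$ the \emph{reflection} of the pair $(Y_1,Y_2)$.

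\subsection{Stochastic orders}

An \emph{upper set} is a nonempty proper subset $\cU$ of $\R^n$ with $\cU+\R^n_+\subset\cU$. Its boundary meets each line parallel to $\one$ once, and so has Lebesgue measure zero. Its \emph{level} $\ell(\cU)=\inf\{r:r\one\in\cU\}$ is finite, and
\begin{equation}\label{level}
\min_jy_j>\ell(\cU)\ \Longrightarrow\ y\in\cU\ \Longrightarrow\ \max_jy_j\ge\ell(\cU).
\end{equation}

\begin{definition}
We write
\begin{enumerate}
\item $Y_1\le_{st}Y_2$ if $Ef(Y_1)\le Ef(Y_2)$ for all bounded increasing measurable $f$;
\item $Y_1\le_{plst}Y_2$ if $a^TY_1\le_{st}a^TY_2$ for all $a\in\R^n_+$;
\item $Y_1\le_{tr}Y_2$ if $Y_1\le_{st}Y_2+m\one$ for some $m\in\R$.
\end{enumerate}
A GLSE class is \emph{rigid} for $\le_{st}$ (or $\le_{plst}$) if any two of its members that are so ordered have $\Sigma_1=\Sigma_2$.
\end{definition}

For $\le_{st}$ it suffices to test indicators of closed upper sets (M\"uller and Stoyan, 2002, Section 3.3). By mollification, it also suffices to test bounded smooth increasing functions with bounded derivatives. All three relations are preserved by reflection. The relation $\le_{tr}$ does not depend on $\mu_1,\mu_2$: it holds exactly when some choice of locations gives $Y_1\le_{st}Y_2$.

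\begin{lemma}\label{remote}
Let $Y_1,Y_2$ have densities. Suppose that for some $m,t_0\ge0$,
\begin{equation}\label{far}
P(Y_1\in\cU)\le P(Y_2+m\one\in\cU)\quad\text{for all closed upper sets $\cU$ with }\ell(\cU)\ge t_0,
\end{equation}
and that the same holds for the reflection. Then $Y_1\le_{tr}Y_2$.
\end{lemma}

\begin{proof}
Put $M=\max\{m,2t_0\}$. We show that $P(Y_1\in\cU)\le P(Y_2+M\one\in\cU)$ for every closed upper set. This is clear if $\ell(\cU)\ge t_0$. Otherwise the closure $\cV$ of $M\one-\cU^c$ is an upper set of level $M-\ell(\cU)>t_0$. As boundaries have probability zero,
\[
P(Y_2+M\one\notin\cU)=P(-Y_2\in\cV)\le P(-Y_1+m\one\in\cV)=P(Y_1+(M-m)\one\notin\cU).
\]
The last term is at most $P(Y_1\notin\cU)$.
\end{proof}

\section{Mean-Variance Mixtures of Normal Distributions}

Consider the GLSE class
\begin{equation}\label{nmv}
Y\overset d=\mu+\sqrt W\,\Sigma^{1/2}X+W\delta,\qquad X\sim N_n(0,I),
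\end{equation}
where $W$ is independent of $X$ and has a density of the form
\begin{equation}\label{mix}
h(w)=w^{\lambda-1}e^{-sw}L(w),\quad w>0,\qquad s\ge0,\quad L\ge0\text{ nondecreasing and bounded}.
\end{equation}
If $s=0$, integrability forces $\lambda<0$. Two families are covered.
\begin{enumerate}
\item GH distributions (Barndorff-Nielsen and Bl\ae sild, 1981), for which $h(w)$ is proportional to $w^{\lambda-1}e^{-(\chi/w+\tau w)/2}$. Here $s=\tau/2$. All admissible parameters are allowed, including the variance-gamma case $\chi=0$ and the skew Student case $\tau=0$.
\item GHSS distributions (Arslan, 2008), for which $1/W\sim\mathrm{beta}(\nu,1)$. Here $s=0$, $\lambda=-\nu$ and $L=\nu1_{[1,\infty)}$.
\end{enumerate}

Let $\mu=0$ and $\kappa(a)=a^T\delta+\frac12a^T\Sigma a$. Then $Ee^{a^TY}=Ee^{\kappa(a)W}$, which is finite if $\kappa(a)<s$ and infinite if $\kappa(a)>s$. The sublevel sets of $\kappa$ are compact, and $v=\nabla\kappa(a)=\delta+\Sigma a$ satisfies
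\begin{equation}\label{av}
a^Tv=\kappa(a)+\tfrac12a^T\Sigma a .
\end{equation}
For an index set $J$ with $k\ge1$ elements, let $p_J$ be the density of $Y_J$, and put
\[
Q_J(x,v)=\int_0^\infty e^{sw}h(w)\,\phi_k(x;wv,w\Sigma_J)\,dw\quad(x,v\in\R^k),\qquad \gamma_k=\lambda-\frac{k+1}2 .
\]
Completing the square shows that, if $a$ vanishes outside $J$ and $v=\nabla\kappa(a)$, then
\begin{equation}\label{tilt}
p_J(y_J)=e^{-a^Ty}Q_J(y_J,v_J)\quad\text{when }\kappa(a)=s .
\end{equation}
When $\kappa(a)\ge s$, the same formula holds with ``$\ge$''. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{Q}
Given $0<v_0<v_1$, there are $c,C>0$ and $w_0\ge1$ such that:
\begin{enumerate}
\item $Q_J(x,v)\le C|x|^{\gamma_k}$ if $|x|\ge1$ and $v_0\le|v|\le v_1$;
\item $Q_J(x,v)\ge cw^{\gamma_k}$ if $w\ge w_0$, $|v|\le v_1$ and $|x-wv|\le\sqrt{kw}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{tail}
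Let $s=0$ and $m\in\R$. Let $\zeta$ be independent of $W$ with finite moments of all orders. As $t\to\infty$:
\begin{enumerate}
\item $P(m+dW+\sqrt W\zeta>dt)=P(W>t)+(E\zeta/d+o(1))\sqrt t\,h(t)$ for $d>0$;
\item $P(m+dW+\sqrt W\zeta>t)/P(W>t)\to(d^+)^{-\lambda}$ for every real $d$.
\end{enumerate}
\end{lemma}

The following lemma selects the tilt to be used in (\ref{tilt}).

\begin{lemma}\label{kkt}
Let $r\ge0$ and let $\mathcal C$ be $\R^n_+$ or $\R^n$. Suppose that $a$ maximizes $a^Ty$ over $\{a\in\mathcal C:\kappa(a)\le r\}$ and that $a^Ty>0$. Put $v=\nabla\kappa(a)$. Then $\kappa(a)=r$, and there is $w>0$ such that $y\le wv$, with $y_j=wv_j$ whenever $a_j\ne0$. If $\mathcal C=\R^n$, then $y=wv$.
\end{lemma}

\begin{proof}
Since $a\ne0$, strict convexity gives $\kappa(a/2)<r$, so Slater's condition holds. The Karush--Kuhn--Tucker conditions give $w\ge0$ with $w(\kappa(a)-r)=0$ and the stated relations between $y$ and $wv$. Finally $w>0$, because $0<a^Ty=w\,a^Tv$.
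\end{proof}

\section{Stochastic Ordering Results}

\subsection{Rigidity of the scale matrix}

Rigidity is governed by the following condition on the class: for some $C_0\ge1$,
\begin{equation}\label{crit}
P(t<S\le2t)\le C_0\,P\big(C_0V>\max\{S,t\}\big)\quad\text{for all }t>0 .
\end{equation}

\begin{theorem}\label{plst}
Consider an arbitrary GLSE class.
\begin{enumerate}
\item If (\ref{crit}) fails for every $C_0$, the class is rigid for $\le_{plst}$, and hence for $\le_{st}$.
\item Let $n\ge2$, or let $n=1$ and $X$ have a nonincreasing density generator. If (\ref{crit}) holds, the class is not rigid for $\le_{plst}$. More precisely, there is $\rho>1$ such that, whenever $\rho^{-1}\le\sigma_1(a)/\sigma_2(a)\le\rho$ for all $a\neq0$, some choice of $\mu_i,\delta_i$ gives $Y_1\le_{plst}Y_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $Y_1\le_{plst}Y_2$ and $\Sigma_1\ne\Sigma_2$. A nonzero quadratic form does not vanish on all of $\R^n_+$, so $\sigma_1(a)\ne\sigma_2(a)$ for some $a\ge0$. By reflection we may assume that $r=\sigma_1(a)/\sigma_2(a)>1$. By (\ref{proj}) there is $K>0$ with
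\[
\xi_1:=rU-KV\ \le_{st}\ \xi_2:=U+KV .
\]
Hence $P(\xi_2\le t<\xi_1)\le P(\xi_1\le t<\xi_2)$ for $t>0$. On the last event, $(r-1)U<2KV$, $U>-KV$ and $t<U+KV$. So, with $C_1=K(r+1)/(r-1)$,
\begin{equation}\label{cross}
P(\xi_2\le t<\xi_1)\le P(C_1V>\max\{S,t\}).
\end{equation}
Put $q=r^{1/3}$, let $x>0$, and suppose that $x<U\le qx$. If $KV\le(q^2-q)x$, then $\xi_2\le q^2x<\xi_1$. Otherwise $\max\{S,x\}\le qx<KV/(q-1)$. With $C_2=\max\{C_1,K/(q-1)\}$, (\ref{cross}) therefore gives
\[
P(x<U\le qx)\le2P(C_2V>\max\{S,x\}).
\]
The interval $(t,2t]$ is covered by $\lceil\log2/\log q\rceil$ intervals $(x,qx]$ with $x\ge t$. As $U$ is symmetric, (\ref{crit}) follows.

2. We have $S\overset d=R'\xi$, where $R'\ge0$ is independent of $\xi$, and $\xi$ has a continuous positive density on $[0,1)$. For $n\ge2$ take $\xi=|\Theta_1|$. For $n=1$ take $\xi$ uniform, by Khintchine's representation of unimodal laws. We claim that
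\[
\sup_{0<x\le3/2}\frac{P(x/\rho<\xi\le x)}{P(x/4<\xi\le x/2)}\to0\qquad(\rho\downarrow1).
\]
For $x\le1/2$ the ratio is at most $C(\rho-1)$. For $1/2\le x\le3/2$ the denominator is bounded below and the numerator tends to zero uniformly. This proves the claim. The numerator vanishes for $x>3/2\ge\rho$. Conditioning on $R'$ and using (\ref{crit}), we can thus fix $\rho>1$ such that, with $K=5C_0$,
\[
P(t/\rho<S\le t)\le C_0^{-1}P(t/4<S\le t/2)\le P(KV>S+t),\qquad t>0 .
\]
For $1\le r\le\rho$ and $t>0$, symmetry now gives
\[
P(rU>t)-P(U>t)\le\tfrac12P(KV>S+t)\le P(U\le0,\,U+KV>t).
\]
The last term is at most $P(U+KV>t)-P(U>t)$. For $t\le0$, $rU>t$ implies $U>t$. Hence $rU\le_{st}U+KV$, and by symmetry $U-KV\le_{st}rU$.

Choose $K'$ with $K'a^T\one\ge K\sigma_i(a)$ for all $a\ge0$ and $i=1,2$. Put $\mu_2=\delta_2=K'\one$ and $\mu_1=\delta_1=-K'\one$. Then (\ref{proj}) gives $a^TY_1\le_{st}a^TY_2$, by the first inequality if $\sigma_1(a)\ge\sigma_2(a)$ and by the second otherwise.
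\end{proof}

For the converse in the usual stochastic order we use a weak regularity property. A variable $\xi\ge0$ has a \emph{positively decreasing tail} (cf.\ Bingham, Goldie and Teugels, 1987) if, for some $\Lambda>1$, $P(\xi>\Lambda t)\le\frac12P(\xi>t)$ for all large $t$.

\begin{assumption}\label{pd}
At least one of $B$ and $S$ has a positively decreasing tail.
\end{assumption}

\begin{remark}
Bounded, half-normal, gamma, generalized inverse Gaussian, Pareto and lognormal variables have this property. When $\beta(Z)$ is one of them, Assumption \ref{pd} places no restriction on the generator or on $\alpha$. If $B$ has the property, so does $V$.
\end{remark}

\begin{theorem}\label{dich}
Under Assumption \ref{pd}, in every dimension, the following are equivalent:
\begin{enumerate}
\item the class is not rigid for $\le_{st}$;
\item the class is not rigid for $\le_{plst}$;
\item $\alpha(Z)|X_1|\le_{st}C(1+\beta(Z))$ for some $C>0$;
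\item for all positive definite $\Sigma_1,\Sigma_2$ there is $K$ such that $Y_1\le_{st}Y_2$ whenever $\mu_1,\delta_1\le-K\one$ and $\mu_2,\delta_2\ge K\one$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (4)$\Rightarrow$(1)$\Rightarrow$(2).

(2)$\Rightarrow$(3). Theorem \ref{plst} gives $P(t<S\le2t)\le C_0P(C_0V>t)$. We may take $\Lambda=2^k$. Then
\[
P(S>t)\le2kC_0P(C_0V>t)\quad\text{for large }t .
\]
If $V$ has a positively decreasing tail, this follows by summing over $t,2t,4t,\dots$. If $S$ has one, it follows from $P(S>t)\le2P(t<S\le2^kt)$. In either case, choosing $j$ with $2^j\ge2kC_0$ gives $P(S>\Lambda^jt)\le P(C_0V>t)$ for large $t$. Since $V\ge1$, (3) holds for large $C$.

(3)$\Rightarrow$(4). Let $N_i$ be the largest absolute value of a coordinate of $A\Sigma_i^{1/2}X$. Let $\sigma^2$ be the largest diagonal entry of $\Sigma_1$ and $\Sigma_2$. We first show that, for large $K$,
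\begin{equation}\label{star}
P(N_i-KV\ge t)\le P(KV-N_j>t),\qquad t\ge0,\quad i,j\in\{1,2\}.
\end{equation}
Let $\xi$ be one of $S$ and $CV$ that has a positively decreasing tail, so that $S\le_{st}\xi\le_{st}CV$. Choose $\Lambda',u_0$ with $P(\xi>\Lambda'u)\le P(\xi>u)/(2n)$ for $u\ge u_0$. Let $K\ge2\sigma\Lambda'\max\{C,u_0\}$ and $x=t+K/2$. The left side of (\ref{star}) is at most $P(N_i>x)\le nP(\xi>x/\sigma)$. The right side is at least
\[
P(KV>2x)-P(N_j>x)\ge P\big(\xi>x/(\sigma\Lambda')\big)-nP(\xi>x/\sigma)\ge nP(\xi>x/\sigma).
\]
This proves (\ref{star}).

For the parameters in (4), every coordinate of $Y_1$ is at most $N_1-KV$, and every coordinate of $Y_2$ is at least $KV-N_2$. Let $\cU$ be a closed upper set of level $t$. If $t\ge0$, then (\ref{level}) and (\ref{star}) give
\[
P(Y_1\in\cU)\le P(N_1-KV\ge t)\le P(KV-N_2>t)\le P(Y_2\in\cU).
\]
If $t<0$, they give
\[
P(Y_2\notin\cU)\le P(N_2-KV\ge-t)\le P(KV-N_1>-t)\le P(Y_1\notin\cU).\qedhere
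\]
\end{proof}

For the two standard normal models, the criterion is explicit and needs no regularity of the mixing law. We put $\log0=-\infty$.

\begin{corollary}\label{normal}
Let $X$ be standard normal. The following statements hold for both $\le_{st}$ and $\le_{plst}$.
\begin{enumerate}
\item If $\alpha\equiv1$, the class is rigid if and only if $\liminf_{t\to\infty}t^{-2}\log P(B>t)=-\infty$.
\item If $\alpha^2=\beta$ and $P(B>0)>0$, it is rigid if and only if $\liminf_{t\to\infty}t^{-1}\log P(B>t)=-\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Here $S=|X_1|$ has a positively decreasing tail, and $\log P(S>t)\sim-t^2/2$. Apply Theorem \ref{dich}.

2. Suppose the class is not rigid, so that (\ref{crit}) holds. Its left side is always positive, so $P(B>1)>0$. Take $t=C_0(1+2w)$ with $w\ge1$. Given $B\in(w,2w]$, the event $\{t<S\le2t\}$ has probability at least $e^{-Cw}$. Hence $P(w<B\le2w)\le C_0e^{Cw}P(B>2w)$, and so $P(B>2w)\ge e^{-C'w}P(B>w)$. Iterating along $w=1,2,4,\dots$ gives
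\begin{equation}\label{explow}
P(B>t)\ge ce^{-Ct},\qquad t\ge0 .
\end{equation}
Conversely, assume (\ref{explow}), which is equivalent to finiteness of the lower limit. In the notation of the previous proof,
\[
N_i\le\sigma\sqrt B\,|X|\le KB/2+\sigma^2|X|^2/(2K).
\]
Since $Ee^{|X|^2/4}=2^{n/2}$, the left side of (\ref{star}) is at most $2^{n/2}\exp(-K(t+K)/(2\sigma^2))$. For $K\ge2$ the right side is at least $P(B>t)P(\sigma|X|\le K)$. So (\ref{star}) holds for large $K$, and statement (4) of Theorem \ref{dich} follows as before.
\end{proof}

In the next situation the sufficient condition (\ref{old}) is also necessary, locations included.

\begin{corollary}\label{exact}
Let $\alpha\equiv1$, let $X_1$ and $B$ have everywhere finite moment generating functions, and let the class be rigid for $\le_{st}$. If $\delta_{1j}\delta_{2j}\ge0$ for all $j$, then $Y_1\le_{st}Y_2$ if and only if (\ref{old}) holds.
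\end{corollary}

\begin{proof}
Let $Y_1\le_{st}Y_2$, so that $\Sigma_1=\Sigma_2$. Put $\varphi(t)=\log Ee^{tB}$. Comparing the moment generating functions of the $j$th coordinates gives
\[
\mu_{2j}-\mu_{1j}+\int_{\delta_{1j}}^{\delta_{2j}}\varphi'(tx)\,dx\ge0,\qquad t\ne0 .
\]
The variable $x$ has constant sign inside the range of integration, and $\varphi'$ increases from $\operatorname{ess\,inf}B$ to $\operatorname{ess\,sup}B$. Letting $t\to\pm\infty$ gives $\mu_{2j}-\mu_{1j}+b(\delta_{2j}-\delta_{1j})\ge0$ at both endpoints $b$. For $b=\infty$ this is read as $\delta_{2j}\ge\delta_{1j}$. Hence (\ref{old}) holds. The converse is immediate from (\ref{model}).
\end{proof}

\subsection{Generalized hyperbolic and skew-slash distributions}

In this subsection $Y_1,Y_2$ follow (\ref{nmv}) with a common density (\ref{mix}). We write $\kappa_i$, $p_i$ and $p_{i,J}$ for the function $\kappa$, the density and the marginal densities of $Y_i-\mu_i$. By Corollary \ref{normal}, these classes are never rigid. We begin with an explicit comparison.

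\begin{theorem}\label{flow}
Suppose that, for some $u\in\R^n_+$,
\[
\Sigma_2=\Sigma_1-\delta_1u^T-u\delta_1^T-suu^T,\qquad\delta_2\ge\delta_1+su,\qquad\mu_2\ge\mu_1+(n/2-\lambda)u .
\]
Then $Y_1\le_{st}Y_2$.
\end{theorem}

\begin{proof}
By (\ref{old}) we may assume equality in the last two conditions. For $0\le t\le1$ put
\[
\mu(t)=\mu_1+t(n/2-\lambda)u,\quad\delta(t)=\delta_1+tsu,\quad\Sigma(t)=(1-t)\Sigma_1+t\Sigma_2+st(1-t)uu^T .
\]
Then $\Sigma(t)$ is positive definite and $\Sigma'(t)=-\delta(t)u^T-u\delta(t)^T$. Let $f$ be bounded, smooth and increasing, with bounded derivatives, and put $g=u^T\nabla f\ge0$. Write
\[
N=\mu(t)+w\delta(t)+\sqrt w\,\Sigma(t)^{1/2}X,\qquad F(t,w)=Ef(N),\qquad G(t,w)=Eg(N).
\]
Gaussian integration by parts gives
\begin{align*}
\partial_tF&=(n/2-\lambda+sw)G-wE[\delta(t)^T\nabla g(N)],\\
w\,\partial_wG&=wE[\delta(t)^T\nabla g(N)]+\tfrac12E[(|X|^2-n)g(N)].
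\end{align*}
Add the two identities and discard the term $\frac12E[|X|^2g(N)]\ge0$. This yields $\partial_tF\ge(sw-\lambda)G-w\partial_wG$, that is,
\[
h(w)\,\partial_tF\ge-L(w)\,\partial_w\big(w^\lambda e^{-sw}G\big).
\]
Integrate by parts over $[\epsilon,M]$. As $L$ is nondecreasing and $G\ge0$, only the boundary term at $M$ can be negative. Integrating also in $t$, we get
\[
\int_\epsilon^M\big(F(1,w)-F(0,w)\big)h(w)\,dw\ge-Mh(M)\sup g .
\]
Let $\epsilon\to0$ and $M\to\infty$. Since $Mh(M)\to0$, we obtain $Ef(Y_2)\ge Ef(Y_1)$.
\end{proof}

We now state the exact replacement for the condition $\Sigma_1=\Sigma_2$. Let $T=\{j:\delta_{1j}=\delta_{2j}\}$ be the set of tied coordinates.

\begin{theorem}\label{gh}
Let $Y_1,Y_2$ follow (\ref{nmv}) with a common mixing density (\ref{mix}).
\begin{enumerate}
\item If $s>0$, put $\omega_i(a)=\big(d_i^2(a)+2s\sigma_i^2(a)\big)^{1/2}$. Then $Y_1\le_{tr}Y_2$ if and only if
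\begin{equation}\label{ghc}
|\omega_2(a)-\omega_1(a)|\le a^T(\delta_2-\delta_1)\quad\text{for all }a\in\R^n_+ .
\end{equation}
\item If $s=0$, then $Y_1\le_{tr}Y_2$ if and only if the following three conditions hold:
\begin{enumerate}
\item[(a)] $\delta_1\le\delta_2$;
\item[(b)] $a^T\delta_1/(a^T\Sigma_1a)\le a^T\delta_2/(a^T\Sigma_2a)$ for all $a\in\R^n_+\setminus\{0\}$;
\item[(c)] $b^T\Sigma_1b=b^T\Sigma_2b$ for all $b\in\R^n$ that vanish outside $T$ and satisfy $b^T\delta_1=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Until the end of its proof we take $\mu_1=\mu_2=0$. We will use the condition
\begin{equation}\label{incl}
a\ge0,\quad\kappa_2(a)\le s\quad\Longrightarrow\quad\kappa_1(a)\le s .
\end{equation}
For $a\ne0$, the set $\{\theta\ge0:\kappa_i(\theta a)\le s\}$ is an interval starting at $0$. Its right endpoint is $2s/(\omega_i(a)+d_i(a))$ if $s>0$, and $2d_i(a)^-/\sigma_i^2(a)$ if $s=0$. Consequently (\ref{ghc}) when $s>0$, and (b) when $s=0$, say exactly that (\ref{incl}) holds for both the pair and its reflection.

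For a closed upper set $\cV$, let
\[
\Delta(\cV)=P(Y_2\notin\cV,\ Y_2+\one\in\cV)
\]
be the probability gained by a unit translation of $Y_2$. The plan is to bound the loss in passing from $Y_1$ to $Y_2$ by a fixed multiple of this gain. For $\eta>0$ put
\[
\cA_\eta=\big\{y:\ \max\{a^Ty:a\ge0,\ \kappa_2(a)\le s\}\ge\eta|y^+|\big\}.
\]
This set is closed. If $s>0$, then $\{\kappa_2\le s\}$ contains a ball about the origin, so $\cA_\eta=\R^n$ for small $\eta$. In the next two lemmas, constants may depend on $\eta$.

\begin{lemma}\label{steep}
Assume (\ref{incl}) and let $\eta>0$. There are $C,t_0$ such that $P(Y_1\in\cV\cap\cA_\eta)\le C\Delta(\cV)$ for all closed upper sets with $\ell(\cV)\ge t_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison of marginal densities.} Let $y\in\cV\cap\cA_\eta$, so that $|y^+|\ge t_0$. Let $a$ attain the maximum in the definition of $\cA_\eta$. Since $a^Ty\le|a||y^+|$, we have $\eta\le|a|\le C$. Let $J=\{j:a_j>0\}$ have $k$ elements. Lemma \ref{kkt} gives $\kappa_2(a)=s$, $y\le wv$ and $y_J=wv_J$, where $v=\nabla\kappa_2(a)$. By (\ref{av}),
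\[
c\le|v_J|\le|v|\le C,\qquad a^Ty\ge cw,\qquad cw\le|y_J|\le Cw,\qquad w\ge ct_0 .
\]
We take $t_0$ large enough for Lemma \ref{Q} to apply below.

Consider the box of points $x$ with $x_J=y_J$ and $wv_j\le x_j\le wv_j+\sqrt w$ for $j\notin J$. These points satisfy $x\ge y$, $|x-wv|\le\sqrt{nw}$ and $a^Tx=a^Ty\ge\eta'|x|$, with a constant $\eta'>0$. So the box lies in $\cV\cap\Gamma$, where $\Gamma$ is the cone
\[
\Gamma=\big\{x:\ \max\{b^Tx:b\in\R^n,\ \kappa_2(b)\le s\}\ge\eta'|x|\big\}.
\]
Let $F_J$ be the function obtained by integrating $p_21_{\cV\cap\Gamma}$ over the coordinates outside $J$ (there is no integration if $k=n$). By (\ref{tilt}) and Lemma \ref{Q}(2),
\[
F_J(y_J)\ge ce^{-a^Ty}w^{\gamma_n}w^{(n-k)/2}=ce^{-a^Ty}w^{\gamma_k}.
\]
By (\ref{incl}), there is $\theta\ge1$ with $\kappa_1(\theta a)=s$. Put $v'=\nabla\kappa_1(\theta a)$. Since $\eta\le|\theta a|\le C$, (\ref{av}) gives $c\le|v'_J|\le C$. By (\ref{tilt}) and Lemma \ref{Q}(1),
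\[
p_{1,J}(y_J)\le Ce^{-\theta a^Ty}|y_J|^{\gamma_k}\le Ce^{-a^Ty}w^{\gamma_k}.
\]
Thus there is a constant $C_*$ such that each $y\in\cV\cap\cA_\eta$ satisfies $p_{1,J}(y_J)\le C_*F_J(y_J)$ for some nonempty $J$. It follows that
\[
P(Y_1\in\cV\cap\cA_\eta)\le\sum_J\int_{\{p_{1,J}\le C_*F_J\}}p_{1,J}\le2^nC_*P(Y_2\in\cV\cap\Gamma).
\]

\emph{Step 2: decay along rays.} Let $z\in\Gamma$ be a unit vector, and let $b$ maximize $b^Tz$ over $\{\kappa_2\le s\}$. Then $|b|\ge b^Tz\ge\eta'$. By Lemma \ref{kkt}, $\kappa_2(b)=s$ and $z$ is a positive multiple of $\nabla\kappa_2(b)$. By (\ref{av}), $c\le|\nabla\kappa_2(b)|\le C$. So (\ref{tilt}) and Lemma \ref{Q} give, for large $r$ and uniformly in $z$,
\[
cr^{\gamma_n}e^{-rb^Tz}\le p_2(rz)\le Cr^{\gamma_n}e^{-rb^Tz}.
\]
If the ray through $z$ meets $\cV$, let $r_z=\min\{r\ge0:rz\in\cV\}\ge t_0$. For large $t_0$, the last display gives
\[
\int_{r_z}^\infty p_2(rz)r^{n-1}\,dr\le C\int_{r_z-1}^{r_z}p_2(rz)r^{n-1}\,dr .
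\]
For $r_z-1<r<r_z$ we have $rz\notin\cV$, while $rz+\one\ge r_zz$ belongs to $\cV$. Integration over $z$ gives $P(Y_2\in\cV\cap\Gamma)\le C\Delta(\cV)$.
\end{proof}

The next two lemmas are needed only when $s=0$, where the density can decay polynomially in one direction.

\begin{lemma}\label{flat}
Let $s=0$ and $\eta>0$. There are $c,t_0>0$ such that $\Delta(\cV)\ge ce^{-3\eta|y^+|}$ whenever $\cV$ is a closed upper set with $\ell(\cV)\ge t_0$ and $y\in\cV\setminus\cA_\eta$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the least eigenvalue of $\Sigma_2$, and put $r=\varepsilon\eta^2/4$. Let $a$ maximize $a^Ty$ over $\{a\ge0:\kappa_2(a)\le r\}$. The maximum is positive because $y^+\ne0$. We claim that $a^Ty\le2\eta|y^+|$. This is clear if $|a|\le\eta$. Otherwise
\[
\kappa_2(a/2)=\tfrac12\kappa_2(a)-\tfrac18a^T\Sigma_2a\le0,
\]
and the claim follows from $y\notin\cA_\eta$.

Take $v,w$ from Lemma \ref{kkt}. Then $wv\in\cV$, $|v|\le C$, and $wr\le w\,a^Tv=a^Ty$ by (\ref{av}). Let $w_1=\min\{t\ge0:tv\in\cV\}$, so that $ct_0\le w_1\le w\le2\eta|y^+|/r$.

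Let $x$ lie in the open cube $w_1v-(0,1)^n$. Then $x+\one\in\cV$, and $x\notin\cV$ by the minimality of $w_1$. Also $a^Tx\le w_1a^Tv\le2\eta|y^+|$. For large $t_0$, the inequality form of (\ref{tilt}) and Lemma \ref{Q}(2) give
\[
p_2(x)\ge ce^{-2\eta|y^+|}w_1^{\gamma_n}\ge c'e^{-3\eta|y^+|}.
\]
Integrating over the cube proves the lemma.
\end{proof}

\begin{lemma}\label{crude}
Let $s=0$ and assume (a)--(c). There are $m_0\ge0$ and $c_1,C>0$ such that, for all closed upper sets,
\[
P(Y_1\in\cU)\le P(Y_2+m_0\one\in\cU)+Ce^{-c_1\ell(\cU)} .
\]
\end{lemma}

\begin{proof}
First assume only that $\delta_1\le\delta_2$ and $\Sigma_{1,T}=\Sigma_{2,T}$. This includes the case $T=\emptyset$. List the coordinates in $T$ first, let $M_i$ be the lower triangular Cholesky factor of $\Sigma_i$, and realize $Y_i=W\delta_i+\sqrt WM_iX$ with the same $(W,X)$. The coordinates in $T$ then agree. If $Y_{1j}>Y_{2j}$ for some $j\notin T$, then $\sqrt W\le C|X|$, and so $|Y_1|\le C|X|^2$. By (\ref{level}) and Markov's inequality for $e^{|X|^2/4}$,
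\[
P(Y_1\in\cU,\ Y_2\notin\cU)\le P(C|X|^2\ge\ell(\cU))\le2^{n/2}e^{-c\ell(\cU)} .
\]
This is the assertion with $m_0=0$.

If $\delta_{1,T}=0$, condition (c) puts us in the case just treated. Otherwise, by (c), the quadratic form of $\Sigma_{1,T}-\Sigma_{2,T}$ vanishes on the hyperplane orthogonal to $\delta_{1,T}$. Hence
\[
\Sigma_{1,T}-\Sigma_{2,T}=\delta_{1,T}u_T^T+u_T\delta_{1,T}^T
\]
for some $u\in\R^n$ vanishing outside $T$. For $a\ge0$ vanishing outside $T$, condition (b) becomes $(a^T\delta_1)^2a^Tu\ge0$. Those $a$ with $a^T\delta_1\neq0$ are dense among them, so $u\ge0$.

Put $\delta'=(\delta_1+\delta_2)/2$, $\Sigma'=\operatorname{diag}(\Sigma_{1,T},NI)$ and $\Sigma''=\Sigma'-\delta'u^T-u\delta'^T$. The diagonal blocks of $\Sigma''$ are $\Sigma_{2,T}$ and $NI$, and its other blocks do not depend on $N$. So $\Sigma''$ is positive definite for large $N$. Let $Y'$ and $Y''$ have parameters $(0,\Sigma',\delta')$ and $(0,\Sigma'',\delta')$. The first case applies to $(Y_1,Y')$ and to $(Y'',Y_2)$. Theorem \ref{flow} gives $Y'\le_{st}Y''+m_0\one$ with $m_0=(n/2-\lambda)\max_ju_j$. Combining the three comparisons, the last one applied to $\cU-m_0\one$, proves the lemma for $\ell(\cU)\ge0$. For $\ell(\cU)<0$ it is trivial once $C\ge1$.
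\end{proof}

\begin{proof}[Proof of Theorem \ref{gh}]
\emph{Necessity.} Let $Y_1\le_{st}Y_2+m\one$. Take $a\ge0$, $a\ne0$, with $\kappa_2(a)\le s$. For $0<\theta<1$ we have $\kappa_2(\theta a)<s$, so $Ee^{\theta a^TY_2}<\infty$. Then $Ee^{\theta a^TY_1}<\infty$, and so $\kappa_1(\theta a)\le s$. Letting $\theta\to1$ gives (\ref{incl}). The same argument applies to the reflection. This proves (\ref{ghc}) when $s>0$ and (b) when $s=0$.

Now let $s=0$. Lemma \ref{tail}(2), applied to each coordinate, gives $\delta_1^+\le\delta_2^+$. Reflection gives $\delta_2^-\le\delta_1^-$, and (a) follows.

For (c), we may assume $T\ne\emptyset$. If $\delta_{1,T}=0$, the subvectors indexed by $T$ belong to a GLSE class with $\beta\equiv0$ and $S$ unbounded. There (\ref{crit}) fails, so $\Sigma_{1,T}=\Sigma_{2,T}$ by Theorem \ref{plst}. Otherwise we may assume, by reflection, that $\delta_{1j}>0$ for some $j\in T$. Given $b$ as in (c), put $a=b^++N\mathbf e_j$ and $a'=b^-+N\mathbf e_j$. For large $N$, the four numbers $a^T\delta_i$, $a'^T\delta_i$ have a common value $d>0$. The function $f(y)=\max\{a^Ty,a'^Ty\}$ is increasing, and
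\[
f(Y_i)\overset d=dW+\sqrt W\zeta_i,\qquad \zeta_i=f(\Sigma_i^{1/2}X),\qquad E\zeta_i=\sqrt{b^T\Sigma_ib/(2\pi)} .
\]
We have $f(Y_1)\le_{st}f(Y_2)+m'$ for some $m'$, so Lemma \ref{tail}(1) gives $E\zeta_1\le E\zeta_2$. Replacing the maximum by the minimum changes the sign of both expectations. Hence $b^T\Sigma_1b=b^T\Sigma_2b$.

\emph{Sufficiency.} The conditions are invariant under reflection, so by Lemma \ref{remote} it is enough to prove (\ref{far}). We claim that there are $m_0,t_0\ge0$ and an integer $N\ge1$ such that
\begin{equation}\label{key}
P(Y_1\in\cU)\le P(Y_2+m_0\one\in\cU)+N\Delta(\cV)
\end{equation}
for all closed upper sets $\cU\subset\cV$ with $\ell(\cV)\ge t_0$. For $s>0$ this follows from Lemma \ref{steep}, with $\eta$ so small that $\cA_\eta=\R^n$.

For $s=0$, take $m_0,c_1$ from Lemma \ref{crude} and put $\eta=c_1/(3\sqrt n)$. Lemma \ref{steep} gives $P(Y_1\in\cU\cap\cA_\eta)\le C\Delta(\cV)$. If $\cU\setminus\cA_\eta$ is nonempty, let $t$ be the infimum of $\max_jy_j$ over it. The closed upper set $\{y\in\cU:\max_jy_j\ge t\}$ contains $\cU\setminus\cA_\eta$ and has level at least $t$. By Lemma \ref{crude},
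\[
P(Y_1\in\cU\setminus\cA_\eta)\le P(Y_2+m_0\one\in\cU)+Ce^{-c_1t}.
\]
Some $y\in\cU\setminus\cA_\eta$ has $|y^+|\le\sqrt n(t+1)$, so Lemma \ref{flat} gives $e^{-c_1t}\le C\Delta(\cV)$. This proves (\ref{key}).

Finally, let $\ell(\cU)\ge t_0+m_0+N$. Apply (\ref{key}) to $\cV=\cU-(m_0+k)\one$ for $k=0,\dots,N-1$, and average. Since
\[
\Delta(\cU-r\one)=P(Y_2+(r+1)\one\in\cU)-P(Y_2+r\one\in\cU),
\]
the sum telescopes. We get $P(Y_1\in\cU)\le P(Y_2+(m_0+N)\one\in\cU)$, which is (\ref{far}).
\end{proof}

\begin{example}\label{ex}
The equivalence of $\le_{plst}$ and $\le_{st}$, proved for elliptical laws by Davidov and Peddada (2013), does not extend to GLSE laws, even if translations are allowed. Let $s=0$, $n=2$, and
\[
\delta_1=\delta_2=\one,\quad\Sigma_1=2I,\quad\Sigma_2=I,\quad\mu_1=0,\quad\mu_2=(1/4-\lambda/2)\one .
\]
For $a\ge0$, $a\ne0$, apply Theorem \ref{flow} in dimension one to $a^TY_1$ and $a^TY_2$, with $u=|a|^2/(2a^T\one)\le a^T\one/2$. This gives $Y_1\le_{plst}Y_2$. However, $b=(1,-1)^T$ violates (c). So $Y_1\le_{st}Y_2+m\one$ fails for every $m$.
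\end{example}

\subsection{Skew-normal distributions}

The skew-normal distributions of Azzalini and Dalla Valle (1996) form the GLSE class
\begin{equation}\label{snrep}
Y_i\overset d=\mu_i+\Sigma_i^{1/2}X+|X_0|\delta_i,\qquad(X,X_0)\sim N_{n+1}(0,I).
\end{equation}

\begin{theorem}\label{sn}
Let $Y_1,Y_2$ follow (\ref{snrep}). Then $Y_1\le_{tr}Y_2$ if and only if, for all $a\in\R^n_+$,
\begin{equation}\label{snc}
\big(d_1(a)^+\big)^2-\big(d_2(a)^+\big)^2\ \le\ a^T(\Sigma_2-\Sigma_1)a\ \le\ \big(d_1(a)^-\big)^2-\big(d_2(a)^-\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Take $\mu_1=\mu_2=0$ and put $q_i(a)=\big(\sigma_i^2(a)+(d_i(a)^+)^2\big)^{1/2}$. The left inequality says that $q_1\le q_2$ on $\R^n_+$, and the right one says the same for the reflection. With $\Phi$ the standard normal distribution function, $Ee^{t|X_0|}=2e^{t^2/2}\Phi(t)$. Hence $\theta^{-2}\log Ee^{\theta a^TY_i}\to q_i^2(a)/2$ as $\theta\to\infty$. The limit is unaffected by translations, which proves necessity.

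For sufficiency we verify (\ref{far}). Let $\mathbb H=\R^n\times\R_+$, $\xi=(X,|X_0|)$ and $M_i=(\Sigma_i^{1/2},\delta_i)$, so that $Y_i\overset d=M_i\xi$. Let $D=\{x\in\mathbb H:|x|\le1\}$. The compact convex set $M_iD$ has support function $q_i$. By separation, $q_1\le q_2$ on $\R^n_+$ implies $M_1D\subset M_2D-\R^n_+$.

Let $\cU$ be a closed upper set of large level, and put $r=\min\{|x|:x\in\mathbb H,\ M_1x\in\cU\}$. Then $r\ge c\,\ell(\cU)\ge2$, and
\[
P(Y_1\in\cU)\le P(|\xi|\ge r)\le Cr^{n-1}e^{-r^2/2}.
\]
By the inclusion, there is $x\in rD$ with $M_2x\in\cU$. The half-ball $(1-2/r)x+D$ lies in $(r-1)D$, and its points are within distance $3$ of $x$. With $m=3\|M_2\|$ (operator norm), we obtain
\[
P(Y_2+m\one\in\cU)\ge P\big(\xi\in(1-2/r)x+D\big)\ge ce^{-(r-1)^2/2}.
\]
This exceeds the previous bound when $\ell(\cU)$ is large. Lemma \ref{remote} completes the proof.
\end{proof}

\begin{remark}
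In the usual parametrization the scale matrix is $\Omega_i=\Sigma_i+\delta_i\delta_i^T$. Equality of these matrices has also been stated to be necessary for $\le_{st}$; see Lemma 5.1 of Pu, Balakrishnan and Yin (2022), quoted there from Jamali, Amiri and Jamalizadeh (2021). Neither equality is necessary. For example, $(\sigma_1^2,\delta_1)=(2,0)$ and $(\sigma_2^2,\delta_2)=(1,2)$ satisfy (\ref{snc}).
\end{remark}

\section{Some Applications}

Let $Y_1,Y_2$ be the loss vectors of two insurance portfolios. Let $\mathcal L$ be the class of increasing functions $f$ with $f(y+m\one)\le f(y)+m$ for all $m\ge0$. It contains the weighted averages of the claims, the largest claim, all other order statistics, and the stop-loss transforms of these. Write $\mathrm{VaR}_p$ for the $p$-quantile. The quantity
\[
m^*=\sup_{f\in\mathcal L}\ \sup_{0<p<1}\big\{\mathrm{VaR}_p(f(Y_1))-\mathrm{VaR}_p(f(Y_2))\big\}
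\]
is the least fixed amount that, added to the capital computed for the second portfolio, covers the first at every level and for every such aggregation.

\begin{corollary}
Let $Y_1,Y_2$ be as in Theorem \ref{gh} or Theorem \ref{sn}.
\begin{enumerate}
\item $m^*<\infty$ if and only if the parameter conditions of that theorem hold.
\item For $s>0$, and for skew-normal laws, $m^*<\infty$ as soon as the inner supremum is finite for each single weighted average $f$. For $s=0$ this implication can fail.
\end{enumerate}
\end{corollary}

\begin{proof}
1. If $Y_1\le_{st}Y_2+m\one$ with $m\ge0$, then $f(Y_1)\le_{st}f(Y_2)+m$ for $f\in\mathcal L$, so $m^*\le m$. Conversely, let $m^*<\infty$ and let $\cU$ be a closed upper set. The function $f(y)=\max\{r:y-r\one\in\cU\}$ belongs to $\mathcal L$, and
\[
P(Y_1\in\cU)=P(f(Y_1)\ge0)\le P(f(Y_2)+m^*\ge0)=P(Y_2+m^*\one\in\cU).
\]

2. The proofs of necessity of (\ref{ghc}) and (\ref{snc}) use only that $a^TY_1\le_{tr}a^TY_2$ for each $a\ge0$. The last assertion follows from Example \ref{ex}.
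\end{proof}

\section{Concluding Remarks}

Whether stochastic order forces equal scale matrices in a GLSE class depends on how the tail of the skewing variable compares with that of the elliptical part. In the GH, GHSS and skew-normal families equality is not forced. Theorems \ref{gh} and \ref{sn} give the strongest possible necessary conditions on the scale and skewness parameters of these families.

Two problems remain open. The first is to find the exact set of admissible differences $\mu_2-\mu_1$ in these families; we have such a description only for the different classes covered by Corollary \ref{exact}. The second is to characterize rigidity for $\le_{st}$ in general without Assumption \ref{pd}, as Theorem \ref{plst} does for $\le_{plst}$.

\appendix
\section{The proofs of Lemmas \ref{Q} and \ref{tail}}

\begin{proof}[Proof of Lemma \ref{Q}]
1. Use $e^{sw}h(w)\le Cw^{\lambda-1}$ and $|x-wv|\ge\big||x|-w|v|\big|$, and substitute $w=u|x|/|v|$. This gives
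\[
Q_J(x,v)\le C|x|^{\lambda-k/2}\int_0^\infty u^{\lambda-1-k/2}\exp\big(-c|x|(1-u)^2/u\big)\,du .
\]
The integral over $[1/2,2]$ is at most $C|x|^{-1/2}$. Outside this interval $(1-u)^2/u\ge1/2$. So the rest of the integral is at most $e^{-c(|x|-1)/2}$ times its value at $|x|=1$, which is finite.

2. Choose $w_0\ge1$ with $L(w_0)>0$. For $w\le u\le w+\sqrt w$ we have $u\le2w$ and $|x-uv|^2/u\le(\sqrt k+v_1)^2$. The integrand defining $Q_J$ is therefore at least $cw^{\lambda-1-k/2}$ on an interval of length $\sqrt w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
1. We have $h(w)\sim L(\infty)w^{\lambda-1}$. The event $\{|\zeta|>t^{1/8}\}$ has probability $o(t^{-k})$ for every $k$, so it can be ignored. For $dt>m$, the inequality $m+dw+\sqrt w\zeta>dt$ is equivalent to $w>w_t$, where
\[
\sqrt{w_t}=\frac{-\zeta+\sqrt{\zeta^2+4d(dt-m)}}{2d}.
\]
Uniformly for $|\zeta|\le t^{1/8}$, we have $w_t=t-\sqrt t\,\zeta/d+O(1+\zeta^2)$, and $h=(1+o(1))h(t)$ between $t$ and $w_t$. Hence
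\[
P(W>w_t\mid\zeta)-P(W>t)=\big(\sqrt t\,\zeta/d+O(1+\zeta^2)\big)(1+o(1))h(t).
\]
Taking expectations gives the assertion.

2. Since $P(W>t)\sim L(\infty)t^\lambda/|\lambda|$, we have $\sqrt t\,h(t)=o(P(W>t))$. The case $d>0$ therefore follows from part 1. For $d\le0$, bound the probability by its value at $d=\epsilon>0$ and let $\epsilon\to0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arslan, O. (2008). An alternative multivariate skew-slash distribution. \emph{Statistics \& Probability Letters}, 78, 2756--2761.

Azzalini, A., \& Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika}, 83, 715--726.

Azzalini, A., \& Regoli, G. (2012). Some properties of skew-symmetric distributions. \emph{Annals of the Institute of Statistical Mathematics}, 64, 857--879.

Barndorff-Nielsen, O., \& Bl\ae sild, P. (1981). Hyperbolic distributions and ramifications: Contributions to theory and application. In \emph{Statistical Distributions in Scientific Work} (pp.\ 19--44). Springer.

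Bingham, N. H., Goldie, C. M., \& Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Davidov, O., \& Peddada, S. (2013). The linear stochastic order and directed inference for multivariate ordered distributions. \emph{Annals of Statistics}, 41, 1--40.

Fang, K. T., Kotz, S., \& Ng, K. W. (1990). \emph{Symmetric Multivariate and Related Distributions}. Chapman \& Hall.

Hashorva, E., \& H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Annals of the Institute of Statistical Mathematics}, 55, 507--522.

Jamali, D., Amiri, M., \& Jamalizadeh, A. (2021). Comparison of the multivariate skew-normal random vectors based on the integral stochastic ordering. \emph{Communications in Statistics -- Theory and Methods}, 50, 5215--5227.

Jamali, D., Amiri, M., Jamalizadeh, A., \& Balakrishnan, N. (2020). Integral stochastic ordering of the multivariate normal mean-variance and the skew-normal scale-shape mixture models. \emph{Statistics, Optimization \& Information Computing}, 8, 1--16.

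M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Annals of the Institute of Statistical Mathematics}, 53, 567--575.

M\"uller, A., \& Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\R^d$. \emph{Annals of Probability}, 11, 158--167.

Pan, X., Qiu, G., \& Hu, T. (2016). Stochastic orderings for elliptical random vectors. \emph{Journal of Multivariate Analysis}, 148, 83--88.

Pu, T., Balakrishnan, N., \& Yin, C. (2022). An identity for expectations and characteristic function of matrix variate skew-normal distribution with applications to associated stochastic orderings. \emph{Communications in Mathematics and Statistics}. Numbering as in arXiv:2103.05197.

Pu, T., Zhang, Y., \& Yin, C. (2023). Generalized location-scale mixtures of elliptical distributions: Definitions and stochastic comparisons. arXiv:2103.16227 (first posted in 2021; numbering as in the 2023 version).

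Shaked, M., \& Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Yin, C. (2021). Stochastic orderings of multivariate elliptical distributions. \emph{Journal of Applied Probability}, 58, 551--568.

Yin, C. (2023). Hessian and increasing-Hessian orderings of multivariate skew-elliptical random vectors. arXiv:2304.09013.

\endgroup
\end{document}
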